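# On a Short Proof of Linear Convergence under Stability for Evolution Strategies with an Augmented Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider step-size adaptive evolution strategies that handle constraints through an adaptive augmented Lagrangian. Atamna, Auger, and Hansen studied them on convex quadratic problems whose constraints are linear, linearly independent, and active at the optimum. Their main theorem assumes that a normalized Markov chain is positive Harris-recurrent and satisfies three integrability conditions. It concludes that the distance to the optimum, the error in the Lagrange multipliers, and the step-size have the same almost sure exponential rate. We give a short proof under the same hypotheses, using one scaling identity and one ergodic average. We also show that these hypotheses imply an integrability property that the original proof uses without verification. As in the original theorem, stability is assumed and the sign of the rate is not determined.

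*Keywords:* augmented Lagrangian, evolution strategies, linear convergence, Markov chain, ergodic theorem

## 1. Introduction

Evolution strategies (ESs) minimize a function by sampling points around a current estimate, ranking them, and adapting the estimate and a step-size. When the adaptation works well, the error and the step-size decrease geometrically while their ratio keeps fluctuating in a stationary way. The Markov chain approach to linear convergence formalizes this observation [4].

This work concerns the constrained problem

$$\min_x f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, and $m\ge1$. For convex quadratic $f$ and active, linearly independent linear constraints, Atamna, Auger, and Hansen [1, Theorems 1 and 2] construct a normalized chain for an ES with an augmented Lagrangian (AL). They deduce the rate of the algorithm from stability and integrability assumptions on this chain. We prove both theorems again, with two simplifications.

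- **The chain.** The construction in [1] appeals to two invariance propositions, expands the AL in three parts whose first-order terms cancel, and treats each state variable separately. We write the updates in closed form and center the AL. The step-size then cancels from every comparison made by the algorithm, and no invariance proposition is needed.
- **The rates.** The proof in [1] writes three telescoping sums and applies the law of large numbers (LLN) for Harris chains to each. We average only the log step-size change, by Birkhoff's theorem. The other two rates follow from the Borel–Cantelli lemma.

Our only additional step is Lemma 1. The proof in [1] applies the LLN to the log step-size change, although only its *conditional mean* is assumed integrable. For the concrete ES of [1], the missing integrability takes one line. Lemma 1 provides it for every update rule that the theorem allows.

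Section 2 reviews earlier work and Section 3 describes the algorithm. The results are stated in Section 4, discussed in Section 5, and proved in Appendix A. Appendix B states the two textbook facts on Markov chains that we use. No result of [1] is used.

### Notations

We write $\odot$ for the entrywise product, $z^2=z\odot z$ for a vector $z$, and $A_i$ for the $i$th row of a matrix $A$. Norms are Euclidean. The positive and negative parts of a real function $\ell$ are $\ell^+$ and $\ell^-$. We set $\ln0=-\infty$ and $\ln^+=\max(\ln,0)$. The standard Gaussian measure on $(\mathbb R^n)^\lambda$ is $\nu$. All functions are assumed Borel measurable.

## 2. Markov Chain Analyses: Overview and Related Work

Auger and Hansen [4] developed the general method of normalizing by the step-size in unconstrained optimization. Atamna, Auger, and Hansen carried it over to AL methods, first with one constraint [2] and then with several [3, 1]. The normalized chain below is theirs. So is the observation that positive homogeneity of degree two of the centered AL makes this process Markov.

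In the unconstrained case, Touré, Auger, and Hansen [8] prove stability for ESs with recombination and average a function of the state and the sample jointly, as we do. Gissler [6, Eq. (6)] splits the log-distance into the log step-size and a negligible remainder, which is the splitting (11) below. Both works assume that the log step-size change is Gaussian-integrable or dominated by a Gaussian-integrable function. No such assumption is made in [1].

Proving a limit theorem for a stationary chain and then transferring it to other initial states is a classical technique [5, 7]. Our contribution is the short proof assembled from these ideas, together with Lemma 1.

## 3. Algorithmic Framework

The algorithm is the GSAR-AL of [1, Algorithm 2]. It ranks points on the AL

$$h(x,\gamma,\omega)=f(x)+\gamma^\top g(x)+\tfrac12\omega^\top g(x)^2 . \tag{2}$$

Its state consists of a mean $X_t\in\mathbb R^n$, a step-size $\sigma_t>0$, Lagrange factors $\gamma_t\in\mathbb R^m$, and penalty factors $\omega_t\in\mathbb R^m_{>0}$. The integer $\lambda\ge1$ and the constants $\chi,k_1,k_2,d_\gamma,d_\omega>0$ are fixed.

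**Algorithm 1.** One iteration of the GSAR-AL.

1. Draw $U_{t+1}=(U_{t+1}^1,\dots,U_{t+1}^\lambda)$. Let $V$ be this tuple sorted by increasing $h(X_t+\sigma_tU_{t+1}^k,\gamma_t,\omega_t)$, with ties broken by index.
2. Set $X_{t+1}=\mathcal G_x((X_t,\sigma_t),V)$ and $\sigma_{t+1}=\mathcal G_\sigma(\sigma_t,V)>0$.
3. Set $\gamma_{t+1}=\gamma_t+d_\gamma^{-1}\,\omega_t\odot g(X_{t+1})$.
4. For each $i$, set $\omega_{t+1}^i=\chi^{1/(4d_\omega)}\omega_t^i$ if at least one of the tests

$$\begin{aligned}\omega_t^i\,g_i(X_{t+1})^2&<\tfrac{k_1}{n}\,|h(X_{t+1},\gamma_t,\omega_t)-h(X_t,\gamma_t,\omega_t)|,\\ k_2\,|g_i(X_{t+1})-g_i(X_t)|&<|g_i(X_t)|\end{aligned} \tag{3}$$

succeeds, and $\omega_{t+1}^i=\chi^{-1/d_\omega}\omega_t^i$ otherwise.

We keep the labels that [1] gives to its assumptions. The identities below hold for all arguments and all $\alpha>0$.

- **A1** The samples $U_1,U_2,\dots$ are independent with law $\nu$.
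- **A2** $\mathcal G_x((x+x_0,\sigma),v)=\mathcal G_x((x,\sigma),v)+x_0$.
- **A3** $\mathcal G_x((x,\sigma),v)=\alpha\,\mathcal G_x((x/\alpha,\sigma/\alpha),v)$.
- **A4** $\mathcal G_\sigma(\sigma,v)=\alpha\,\mathcal G_\sigma(\sigma/\alpha,v)$.

Put $a(v)=\mathcal G_x((0,1),v)$ and $\eta(v)=\mathcal G_\sigma(1,v)$. By A2, and by A3–A4 with $\alpha=\sigma_t$, step 2 reads

$$X_{t+1}=X_t+\sigma_t\,a(V),\qquad \sigma_{t+1}=\sigma_t\,\eta(V). \tag{4}$$

## 4. Scaling and Linear Convergence

Let $f(x)=\frac12x^\top Hx$ with $H$ symmetric positive semidefinite, and let $x_{\rm opt}$ be the optimum of (1). The constraints satisfy the following conditions.

- **A5** $g(x)=Ax+b$.
- **A7** $g(x_{\rm opt})=0$.
- **A9** The rows of $A$ are linearly independent.

The vector $\gamma_{\rm opt}$ of Lagrange multipliers solves $Hx_{\rm opt}+A^\top\gamma_{\rm opt}=0$.

### 4.1. The Normalized Chain

Since $g(x_{\rm opt}+y)=Ay$, the centered AL is

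$$\begin{aligned}q(y,\Gamma,\omega)&:=h(x_{\rm opt}+y,\gamma_{\rm opt}+\Gamma,\omega)-f(x_{\rm opt})\\&\phantom{:}=r(y)+\Gamma^\top Ay+\tfrac12\omega^\top(Ay)^2,\end{aligned} \tag{5}$$

where $r(y):=f(x_{\rm opt}+y)-f(x_{\rm opt})+\gamma_{\rm opt}^\top Ay$. The equation for $\gamma_{\rm opt}$ gives $r(y)=\frac12y^\top Hy$. Hence $q$ is a quadratic form in $(y,\Gamma)$, and

$$q(sy,s\Gamma,\omega)=s^2q(y,\Gamma,\omega)\qquad\text{for all }s>0. \tag{6}$$

Given $\phi=(y,\Gamma,\omega)$ and a sample $u$, run one iteration from the state $(x_{\rm opt}+y,\,1,\,\gamma_{\rm opt}+\Gamma,\,\omega)$, which has unit step-size. Let $v$ be the sorted sample and $\omega'$ the new penalty vector. With $\tilde y=y+a(v)$, define

$$F(\phi,u)=\left(\frac{\tilde y}{\eta(v)},\ \frac{\Gamma+d_\gamma^{-1}\,\omega\odot A\tilde y}{\eta(v)},\ \omega'\right),\qquad \ell(\phi,u)=\ln\eta(v). \tag{7}$$

**Theorem 1** ([1, Theorem 1]). *Let $f$ be convex quadratic as above, and assume A1–A5, A7, and A9. Set*

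$$Y_t=\frac{X_t-x_{\rm opt}}{\sigma_t},\qquad \Gamma_t=\frac{\gamma_t-\gamma_{\rm opt}}{\sigma_t},\qquad \Phi_t=(Y_t,\Gamma_t,\omega_t).$$

*Then*

$$\Phi_{t+1}=F(\Phi_t,U_{t+1}),\qquad \ln\sigma_{t+1}-\ln\sigma_t=\ell(\Phi_t,U_{t+1}). \tag{8}$$

*In particular, $\{\Phi_t\}$ is a homogeneous Markov chain.*

The first recursion in (8) is the system (30)–(34) of [1]. The proof is in Appendix A.1.

### 4.2. Analysis of Linear Convergence

As state space we allow any Borel set $\mathcal S\subseteq\mathbb R^n\times\mathbb R^m\times\mathbb R^m_{>0}$ that is *absorbing*, meaning that the chain started at any point of $\mathcal S$ almost surely stays in $\mathcal S$. This includes the whole space, but the freedom to restrict is needed. Indeed, $\omega_t^i/\omega_0^i$ is always an integer power of $\chi^{1/(4d_\omega)}$, so the whole space contains disjoint absorbing sets and the chain is not irreducible on it.

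**Theorem 2** ([1, Theorem 2]). *In the setting of Theorem 1, suppose that $\{\Phi_t\}$ is positive Harris-recurrent on $\mathcal S$, with invariant probability $\pi$. Suppose that the following functions of $\phi=(y,\Gamma,\omega)$ are $\pi$-integrable:*

$$\ln\|y\|,\qquad \ln\|\Gamma\|,\qquad \mathcal R(\phi)=\int\ell(\phi,u)\,\nu(du). \tag{9}$$

*Put $\mathrm{CR}=-\int\mathcal R\,d\pi$. Then for every $(X_0,\sigma_0,\gamma_0,\omega_0)$ with $\Phi_0\in\mathcal S$, almost surely,*

$$\lim_{t\to\infty}\frac1t\ln\|X_t-x_{\rm opt}\|=\lim_{t\to\infty}\frac1t\ln\|\gamma_t-\gamma_{\rm opt}\|=\lim_{t\to\infty}\frac1t\ln\sigma_t=-\mathrm{CR}. \tag{10}$$

In [1], the three quantities are divided by their initial values. Whenever these ratios are defined, the limits are the same.

The proof, in Appendix A.2, rests on the identities

$$\ln\|X_t-x_{\rm opt}\|=\ln\sigma_t+\ln\|Y_t\|,\qquad \ln\|\gamma_t-\gamma_{\rm opt}\|=\ln\sigma_t+\ln\|\Gamma_t\|. \tag{11}$$

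By (8), $\ln(\sigma_t/\sigma_0)$ is an ergodic sum of $\ell$, and the two remaining terms turn out to be $o(t)$. To average $\ell$, we need it to be integrable.

**Lemma 1.** *In the setting of Theorem 1, let $\pi$ be an invariant probability for which the functions (9) are integrable. Then $\ell\in L^1(\pi\otimes\nu)$.*

This is immediate when $\ln\eta\in L^1(\nu)$, since $|\ell(\phi,u)|$ is at most the sum of $|\ln\eta|$ over the $\lambda!$ reorderings of $u$. That case includes the $(\mu/\mu_{\rm w},\lambda)$-CSA$_{\rm off}$-AL of [1], for which $|\ln\eta(v)|\le C(1+\|v\|)$. Appendix A.3 treats arbitrary $a$ and $\eta$.

### 4.3. More General Objective Functions

The proofs use only two properties of $f$: the scaling identity (6) and, in Lemma 1, a bound $|r(y)|\le C\|y\|^2$. They therefore also give the extension in [1, Section 5.2.3].

Condition A10 of that section is exactly (6), with the AL centered at a pair $(\bar x,\bar\gamma)$ such that $g(\bar x)=0$. Theorem 1 thus holds under A10, with $(\bar x,\bar\gamma)$ in place of $(x_{\rm opt},\gamma_{\rm opt})$.

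For Theorem 2, the extension takes the center $(x_{\rm opt},\gamma_{\rm opt})$ and assumes that $f$ is differentiable at $x_{\rm opt}$. Then $r$ is bounded near $0$. By (5) and (6) with $\Gamma=0$, it is also positively homogeneous of degree two. Hence $|r(y)|\le C\|y\|^2$, and Theorem 2 holds for these functions as well.

## 5. Discussion

Once the AL is centered, the step-size acts only as a unit of length for the primal and dual errors. Under the hypotheses of Theorem 2, the errors measured in this unit grow or decay subexponentially. The rate of the step-size is therefore the only one to compute.

Harris recurrence enters only through the uniqueness of $\pi$ and the fact that the chain reaches every set of full $\pi$-measure. Like [1], we do not prove stability for a particular algorithm, nor that $\mathrm{CR}>0$.

## Appendix A. Proofs

### Appendix A.1. Proof of Theorem 1

Write $\Phi_t=(y,\Gamma,\omega)$ and $\sigma_t=s$. By (5) and (6), for every $z\in\mathbb R^n$,

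$$g(x_{\rm opt}+sz)=sAz,\qquad h(x_{\rm opt}+sz,\gamma_t,\omega_t)=f(x_{\rm opt})+s^2q(z,\Gamma,\omega). \tag{A.1}$$

The candidate points correspond to $z=y+U_{t+1}^k$. Their ranking thus does not depend on $s$, and $V$ is the tuple $v$ of (7). By (4) and step 3,

$$X_{t+1}-x_{\rm opt}=s\tilde y,\qquad \sigma_{t+1}=s\,\eta(v),\qquad \gamma_{t+1}-\gamma_{\rm opt}=s\,(\Gamma+d_\gamma^{-1}\,\omega\odot A\tilde y).$$

Apply (A.1) with $z=y$ and $z=\tilde y$. A factor $s^2$ cancels from the first test in (3) and a factor $s$ from the second, so $\omega_{t+1}=\omega'$. Dividing the two errors by $\sigma_{t+1}$ gives (8). The Markov property follows from A1. ∎

### Appendix A.2. Proof of Theorem 2

By (8) and (11), it suffices to show that, almost surely,

$$\frac1t\sum_{k=0}^{t-1}\ell(\Phi_k,U_{k+1})\to-\mathrm{CR},\qquad \frac{\ln\|Y_t\|}{t}\to0,\qquad \frac{\ln\|\Gamma_t\|}{t}\to0. \tag{A.2}$$

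*Stationary start.* Let $\Phi_0$ have law $\pi$ and be independent of the samples. The pairs $(\Phi_t,U_{t+1})$ form a Markov chain. One transition takes any law to a product $\rho\otimes\nu$, and such a product is invariant exactly when $\rho$ is invariant for $\{\Phi_t\}$. By Fact 1, $\pi\otimes\nu$ is therefore the only invariant probability of the pair chain. Lemma 1 and Fact 2 give the first limit.

For every $\varepsilon>0$, stationarity gives

$$\sum_{t\ge1}\Pr\big(\big|\ln\|Y_t\|\big|>\varepsilon t\big)\le\frac1\varepsilon\int\big|\ln\|y\|\big|\,d\pi<\infty .$$

The Borel–Cantelli lemma yields the second limit. The same argument applied to $\Gamma_t$ yields the third.

*Arbitrary start.* Let $B$ be the Borel set of initial states from which (A.2) holds almost surely. We have just shown that $\pi(B)=1$. By Fact 1, the chain started anywhere in $\mathcal S$ hits $B$ at an almost surely finite time $\tau$. By the strong Markov property, (A.2) holds for the trajectory from $\tau$ onwards. Since $\ell$ is finite, restoring the first $\tau$ steps changes none of the limits. ∎

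### Appendix A.3. Proof of Lemma 1

Call a scalar or vector function $\psi$ of $\phi=(y,\Gamma,\omega)$ *tame* if $\int\ln^+\|\psi\|\,d\pi<\infty$. The functions $y$ and $\Gamma$ are tame, as are bounded functions and sums and products of tame functions. Since $F$ maps $\pi\otimes\nu$ to $\pi$, Tonelli's theorem shows that

$$\psi\text{ tame}\ \Longrightarrow\ \psi(F(\cdot,u))\text{ tame for }\nu\text{-almost every }u. \tag{A.3}$$

For a fixed sample $u$, regard $(y_u,\Gamma_u,\omega_u)=F(\phi,u)$, $a_u=a(v)$, and $\eta_u=\eta(v)$ as functions of $\phi$. The last two take finitely many values, because $v$ is a reordering of $u$. Each ratio $\omega^i/\omega_u^i$ takes at most two values. From (7),

$$y+a_u=\eta_u\,y_u,\qquad \Gamma/\eta_u=\Gamma_u-d_\gamma^{-1}\,\omega\odot Ay_u . \tag{A.4}$$

*It suffices to show that $\omega\odot Ay$ is tame.* Indeed, $\Gamma\neq0$ $\pi$-almost everywhere, and (A.4) gives, for a constant $C$ independent of $\phi$ and $u$,

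$$\ell^-(\phi,u)\le\big|\ln\|\Gamma\|\big|+\ln^+\big(\|\Gamma_u\|+C\,\|\omega_u\odot Ay_u\|\big).$$

If $\omega\odot Ay$ is tame, the right-hand side is $\pi\otimes\nu$-integrable by invariance of $\pi$. Then $\ell^+$ is integrable too, because $\int\ell^+d\nu=\mathcal R+\int\ell^-d\nu$.

*Step 1.* By (A.3), $\Gamma_u$ is tame for almost every $u$. Hence, by (A.4), for almost every $u$,

$$\omega\odot Ay_u\quad\text{and}\quad\omega\odot A(y+a_u)\quad\text{are tame}. \tag{A.5}$$

*Step 2: replacing $a_u$ by a constant.* Fix one $u$ satisfying (A.5). For fixed $z\in\mathbb R^n$, expand the square in (5) using $y+z=(z-a_u)+(y+a_u)$. By (A.5) and $|r(\cdot)|\le C\|\cdot\|^2$,

$$q(y+z,\Gamma,\omega)=\tfrac12\,\omega^\top\big(A(z-a_u)\big)^2+\text{a tame function}. \tag{A.6}$$

Consider the samples $w$ such that $|A_i(w^k-c)|$ is strictly increasing in $k$, for every row $i$ and each of the finitely many values $c$ of $a_u$. They form an open set. This set contains $(Re,2Re,\dots,\lambda Re)$ for large $R$, where $e$ is any vector with $A_ie\ne0$ for all $i$; such an $e$ exists by A9. The set thus has positive $\nu$-measure, and we can fix a $w$ in it for which (A.5) also holds.

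From $z=w^k$ to $z=w^{k+1}$, the first term on the right of (A.6) increases by at least $\kappa\|\omega\|$, for a constant $\kappa>0$. So there is a tame $T\ge0$ such that $w$ is already sorted at every state with $\|\omega\|>T$. At those states, $a_w$ equals the constant $\bar a=a(w)$. Consequently, at every state,

$$\|\omega\odot A(y+\bar a)\|\le\|\omega\odot A(y+a_w)\|+T\,\|A(y+\bar a)\| ,$$

and $\omega\odot A(y+\bar a)$ is tame.

*Step 3: removing the constant.* By (A.3), $\omega_u\odot A(y_u+\bar a)$ is tame for almost every $u$. So is $\omega\odot A(y_u+\bar a)$, since the ratios $\omega^i/\omega_u^i$ are bounded. Choose such a $u$ that also satisfies (A.5). Subtracting $\omega\odot Ay_u$ shows that $\omega\odot A\bar a$ is tame. Therefore $\omega\odot Ay=\omega\odot A(y+\bar a)-\omega\odot A\bar a$ is tame. ∎

## Appendix B. Facts Related to Markov Chains

A probability $\pi$ is *invariant* for a transition kernel $P$ if $\pi P=\pi$. We use positive Harris recurrence in the sense of [7], and only through the first of the following facts.

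**Fact 1** ([7, Chapters 9 and 10]). *A positive Harris-recurrent chain has exactly one invariant probability $\pi$. From every initial state, it almost surely visits any given measurable set $B$ with $\pi(B)>0$.*

**Fact 2** (Birkhoff's theorem for Markov chains [5, Chapter 5]). *Let $\{Z_t\}$ be a Markov chain with exactly one invariant probability $\rho$, and let $Z_0$ have law $\rho$. For every $\psi\in L^1(\rho)$, almost surely,*

$$\lim_{t\to\infty}\frac1t\sum_{k=0}^{t-1}\psi(Z_k)=\int\psi\,d\rho .$$
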